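# The price of sharing only the coordination variable in cooperative path following

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many cooperative path-following controllers let each vehicle transmit only the current value of its coordination variable. This paper bounds the loss of performance caused by that restriction. We consider sampled single-integrator along-track dynamics, worst-case disturbances and reception errors, and a quadratic cost on path-following error, disagreement and control effort. The competitive ratio compares a controller's cost with the clairvoyant centralized optimum plus the energy of the reception errors. On chains, rings and bounded-degree grids of length $n$, every deterministic controller that shares only the coordination variable has ratio $\Omega(\log n/\log\log n)$. This holds even if the controller is nonlinear, time-varying and different for each vehicle. For linear controllers the bound improves to its square. On rings, an explicit linear controller attains $O(\log^2 n)$, against $\Omega(n^2)$ for the standard consensus law. If neighbors may also exchange exact messages of unrestricted length, a constant ratio is attained on every graph of bounded degree.

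## I. Introduction

Fleets of marine and aerial robots often have to sweep a region side by side. In cooperative path following (CPF), each vehicle tracks a reference point on its own path. A coordination variable locates that point, and the fleet is in formation when all these variables agree.

Classical designs treat tracking and agreement separately [2]. Alessandretti and Aguiar [1] combined them in a model predictive control (MPC) scheme intended to balance the two errors optimally. Their vehicles exchange no models, states or predictions, only the current coordination variables, once per sample. The guarantee in [1] is convergence, and the recent analysis of a related scheme in [3] concerns exponential stability. These results leave open how good a balance is possible with so little communication.

This paper shows that no deterministic design with this information pattern stays within a constant factor of the optimum as a chain, ring or grid grows. The result concerns worst-case disturbances and reception errors, and it already holds for kinematic vehicles. The loss is due to the information pattern, since exact auxiliary messages on the same links remove it. On a ring of $n$ vehicles, the bounds on the best competitive ratio are as follows, up to constants.

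| Class of controllers | Lower bound | Upper bound |
|---|---|---|
| Coordination variable only, arbitrary | $\log n/\log\log n$ | $\log^2 n$ |
| Coordination variable only, linear | $(\log n/\log\log n)^2$ | $\log^2 n$ |
| With exact auxiliary messages | $1$ | $1$ |

Existing performance guarantees rely on more communication or more coercivity. The MPC bounds in [4] require the agents to solve a joint problem iteratively. The local controllers in [5] require uniform detectability, and the competitive algorithm in [6] requires strongly convex local costs. A cost that only penalizes differences of positions has neither property.

Limitations of local feedback are well known for linear time-invariant strings [7], [8] and lattices [9], [10]. The closest nonlinear result is that of Farnam and Sarlette [11], who use the finite speed of information to prove string instability of double integrators under identical controllers. In clock synchronization, Fan and Lynch [12] used indistinguishable executions to bound the peak error between neighbors from below, and their bound was sharpened in [13]. We borrow both ideas. However, the bounds in [11]–[13] persist when messages are allowed, so they do not measure the value of what is shared.

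The main difficulty is that a controller can encode information in its own actions, as in Witsenhausen's example [14]. We handle this with a random disturbance that interrupts the flow of information in a way the sending vehicles cannot detect. Hardy's inequality shows that interruptions on all length scales can be afforded simultaneously. To the best of our knowledge, neither this construction nor the resulting separation has appeared before.

Section II states the problem, Section III gives the lower bounds, and Section IV gives the control laws. Section V concludes, and the Appendices contain the proofs.

**Notation and definitions:** The Euclidean norm is $|\cdot|$, and $\|v\|^2=\sum_{k\ge0}|v(k)|^2$. Signals vanish at negative times. Graphs are finite and undirected, with maximum degree at most $\Delta$. For a fixed orientation of the edges, $(\nabla v)_{(i,j)}=v_j-v_i$, and $L=\nabla'\nabla$ is the Laplacian. The letters $c$ and $C$ denote positive constants that depend only on $\Delta$ and may change from line to line.

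## II. Motivating Example and Problem Statement

### A. Cooperative path-following example

Each nonholonomic vehicle in [1] carries a body-fixed point whose velocity can be assigned through the inputs. Let these points move along parallel straight lines with nominal speed $v_d$, under an unknown along-track current.

At the sampling instant $\tau_k$, subtract $v_d\tau_k$ from the along-track position of vehicle $i$ and from its coordination variable. Call the results $p_i(k)$ and $\gamma_i(k)$. Then

$$p_i(k+1)=p_i(k)+u_i(k)+w_i(k),\qquad p_i(0)=0,\qquad y_i=p_i-\gamma_i. \tag{1}$$

Here $u_i$ is the commanded displacement in excess of the nominal one, $w_i$ is the displacement caused by the current, and $y_i$ is the path-following error. Initial errors are represented by $w(0)$.

### B. Problem definition

The vehicles are the vertices of a graph $\mathcal G$. Vehicle $i$ receives $\gamma_j+\nu_{ij}$ from each neighbor $j$, and so measures the disagreement

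$$m_{ij}(k)=\gamma_j(k)-\gamma_i(k)+\nu_{ij}(k). \tag{2}$$

The reception error $\nu_{ij}$ represents effects such as quantization and uncertain latency. The errors $\nu_{ij}$ and $\nu_{ji}$ are unrelated.

**Definition 1.** A controller is *coordination-only* if

- $\gamma_i(k)$ is a function of $p_i(0),\dots,p_i(k)$ and of the values $m_{ij}(l)$ with $l<k$;
- $u_i(k)$ is a function of the same data and of the values $m_{ij}(k)$.

These deterministic functions are arbitrary and may depend on $i$, $k$ and $\mathcal G$. The controller is *linear* if all of them are linear. $\square$

For the example above, the scheme of [1], observed at the sampling instants, has this form for every horizon, performance index and auxiliary consensus law.

We measure performance by

$$J=\sum_{k\ge0}\ell(k),\qquad \ell=|y|^2+|\nabla\gamma|^2+|u|^2. \tag{3}$$

Let $J^\star(w)$ be the infimum of $J$ over all sequences $(u,\gamma)$ when $w$ is known in advance. This is the benchmark of competitive control [15].

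**Problem 1.** The *competitive ratio* of a controller is the least $R\ge1$ such that

$$J\le R\big(J^\star(w)+\|\nu\|^2\big) \tag{4}$$

for all finitely supported $(w,\nu)$. It is infinite if no such $R$ exists. Determine how the best ratio depends on the size of the network. $\square$

Fixed positive weights in (3) or on $\|\nu\|^2$ change the ratio only by a constant factor.

Let $\bar w(k)$ be the mean of the entries of $w(k)$. The choice $u=\bar w\mathbf 1-w$, $\gamma=p$ has cost $\|w-\bar w\mathbf 1\|^2$. Hence (4) implies

$$J\le R\big(\|w-\bar w\mathbf 1\|^2+\|\nu\|^2\big). \tag{5}$$

The same mean-free disturbance appears in the input-to-state stability estimate for the consensus law in [1]. Our lower bounds need only (5).

## III. Fundamental Limitations

A *strip of length $n$* is the Cartesian product of a path or cycle on $n$ vertices with a graph $H$. It consists of $n$ copies of $H$, called columns, with corresponding vertices of consecutive columns joined. Chains, rings, and rectangular or toric grids are strips.

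**Theorem 1.** *Let $\mathcal G$ be a strip of length $n\ge32$. If a coordination-only controller satisfies (5) with $R\ge1$ for all finitely supported $(w,\nu)$, then*

$$R\ge c\,\frac{\log n}{\log\log n}.$$

*The same bound holds if (5) is required only when $\|w\|+\|\nu\|$ is below some positive threshold.*

**Remark 1.** No continuity or bound on memory is assumed, and the controller may use $\gamma_i$ to signal. By the last assertion, the theorem also covers controllers with input constraints, whose guarantees may be only local.

For linear controllers, which may still be time-varying and heterogeneous, the bound can be squared.

**Theorem 2.** *Let $\mathcal G$ be a strip of length $n\ge32$. If a linear coordination-only controller satisfies (5) with $R\ge1$ for all finitely supported $(w,\nu)$, then*

$$R\ge c\left(\frac{\log n}{\log\log n}\right)^2.$$

## IV. Control Design

### A. Sharing only the coordination variable

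Consider a ring and the standard consensus law $\gamma=p$, $u_i=\kappa\sum_jm_{ij}$, with $0<\kappa<1/2$. Let $\lambda_2$ be the least positive eigenvalue of $L$. A constant disturbance along a corresponding eigenvector gives $|\nabla p|\to|w|/(\kappa\sqrt{\lambda_2})$. Applying it for a long time shows that the ratio is at least $cn^2$.

A filter with a slowly decaying memory does much better. Let $q_i(k)=\sum_{l<k}u_i(l)$, and set $\gamma=p$ and

$$u_i(k)=-q_i(k)+\sum_{j=0}^{n}a_j\big(q_i(k-j)+m_{i,i-1}(k-j)\big), \tag{6}$$

where

$$a_j=\frac{1}{4j^2\sum_{l=1}^n1/l}\quad(1\le j\le n),\qquad a_0=1-\sum_{j=1}^na_j.$$

**Theorem 3.** *On a ring of $n\ge3$ vehicles, the linear coordination-only controller (6) has competitive ratio at most $C\log^2n$.*

By Theorem 2, this is optimal among linear controllers up to a factor of order $(\log\log n)^2$. The law uses the orientation of the ring and the value of $n$. Its weights spread a bounded mean delay evenly over all octaves, in the spirit of Bode's constant-phase designs [16].

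### B. Sharing auxiliary messages

Suppose now that each transmission may also carry an exact message of any length. Information still travels one edge per sample.

Write $\lambda=\Delta(1-\cos\theta)$ with $\theta\in[0,\pi]$, which covers the spectrum of $L$. The normalized Fejér kernels

$$\Phi_0=1,\qquad \Phi_t(\lambda)=\left(\frac{\sin(t\theta/2)}{t\sin(\theta/2)}\right)^2\quad(t\ge1) \tag{7}$$

satisfy $\Phi_t(0)=1$, and for $t\ge1$ they are polynomials of degree $t-1$ in $\lambda$. Thus $\Psi_t=(\Phi_{t+1}-\Phi_t)/\lambda$ is a polynomial of degree $t-1$. Related polynomial filters are used in accelerated averaging [17].

For each oriented edge $e=(i,j)$, put $m_e=m_{ij}$. At time $k$, vehicle $i$ computes the entry $e$ of

$$\iota(k)=m(k)-m(k-1)-\nabla u(k-1).$$

Each message contains the sender's previous input and all earlier entries of $\iota$ that it knows. Then $\iota_e(k)$ is known within distance $t$ of $i$ at time $k+t$. The vehicles can therefore implement

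$$\gamma=p,\qquad u(k)=\sum_{t=1}^{k}\Psi_t(L)\,\nabla'\iota(k-t). \tag{8}$$

**Theorem 4.** *On every graph of maximum degree at most $\Delta$, the controller (8), with exact messages of unrestricted length, has competitive ratio at most $C$.*

The inputs in (8) depend only on the corrupted measurements (2). The improvement therefore does not come from more accurate knowledge of the disagreements.

## V. Conclusions

For the model (1)–(4), sharing only the coordination variable has a price that is unbounded on chains, rings and grids. On rings the price is polylogarithmic, and it is $(\log n)^{2+o(1)}$ for linear controllers. Exact auxiliary messages reduce it to a constant.

For nonlinear controllers on rings, we do not determine the exponent of $\log n$ between one and two. We also prove no polylogarithmic upper bound for coordination-only control of chains or grids. Randomized controllers and stochastic errors are not addressed.

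## Appendix A: Proof of Theorem 1

We push the two halves of the network apart. Vehicles far from the boundary between the halves are shown zero disagreement, so they do not react. The region that has noticed the push grows, but at randomly chosen places we halt its growth for a while. During a halt, the vehicles at its edge see exactly what they would have seen without the halt. This lets us bound the mean energy of all halts by a small fraction of the controller's own cost. Three lemmas are deferred to the end of this appendix.

**Layers.** Let $N=\lfloor n/8\rfloor$, and let $n_H$ be the number of vertices of $H$. Give the sign $+1$ to the first $\lfloor n/2\rfloor$ columns and $-1$ to the others. Layer $0$ consists of the columns adjacent to a column of opposite sign. Layer $x$ consists of the columns at distance $x$ from layer $0$.

Each of the layers $0,\dots,N$ has two columns, or four in the cyclic case. Consecutive ones are joined by a perfect matching, which we use to identify them. In this appendix:

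- $p_x,u_x,y_x$ are the vectors of signals in layer $x$, and $q_x(k)=\sum_{l<k}u_x(l)$;
- $m_x$ collects the measurements of layer $x$ on its links to layer $x+1$;
- $\epsilon$ is the vector of signs;
- $|f|_H^2$ is the sum of the squared differences of $f$ along the edges inside the columns of a layer.

**Random schedule.** Fix $\mu\in(0,1/2]$. Let $\rho=(\rho_0,\rho_1,\dots)$ have independent entries with

$$\mathbb P(\rho_k=0)=1-\mu,\qquad \mathbb P(\rho_k=r)=\frac{\mu}{r(r+1)}\quad(r\ge1).$$

Define a sequence $h(k)$, with $h(0)=0$, as follows. At time $k$, place on layer $h(k)$ a mark with target $h(k)+\rho_k$.

- If no mark present has target $h(k)$, set $h(k+1)=h(k)+1$.
- Otherwise, let $z$ be the lowest layer whose mark has target $h(k)$. Remove the marks on all layers $\ge z$ and set $h(k+1)=z+1$.

Let $T$ be the first time at which $h=N$. It is bounded by Lemma 3.

Let $z(k)$ be the lowest marked layer at time $k$, before any removal. It stays constant until its own target is reached, and then it increases by one. Time is thus divided into consecutive *phases* $[t_z,e_z]$, on which $z(k)=z$. We have $h(t_z)=z$, and $e_z$ is the first time $k\ge t_z$ with $h(k)=z+r_z$, where $r_z=\rho_{t_z}$. Call phase $z$ *held* if $r_z\ge1$. Otherwise $e_z=t_z$.

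For $z\le z(k)$, define

$$s_z(k)=1-z+\max_{t_z\le l\le k}h(l),\qquad S_z=r_z+1. \tag{9}$$

The function $s_z$ grows by at most one per step, and $s_z(e_z)=S_z$. In particular, phase $z$ contains at least $S_z$ instants.

Let $\rho^z$ be $\rho$ with the entry $\rho_{t_z}$ replaced by zero. The mark on layer $z$ has no effect until its target is reached. Hence $\rho$ and $\rho^z$ give the same $t_z$ and the same $h$ on $[0,e_z]$.

**Construction of the disturbances.** Let $\chi_s(j)=\max(0,1-|j|/s)$, and put

$$Y^z_x(k)=\begin{cases}0,&k<t_z,\\ q_z(k)\,\chi_{s_z(k)}(x-z),&t_z\le k\le e_z,\\ q_z(e_z)\,\chi_{S_z}(x-z)\,\chi_{S_z}(k-e_z),&k\ge e_z.\end{cases} \tag{10}$$

We associate a closed-loop run with each $\rho$. At a time $k<T$, with $z=z(k)$, choose $\nu(k)$ by the following rules.

(a) All measurements of the layers $x>z$ are zero. We call these layers *asleep*.

(b) If $k>t_z$, then $m_z(k)$ has the value that it has in the run of $\rho^z$.

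(c) All other reception errors are zero.

By Lemma 1, sleeping layers have $y=u=q=0$, and also $y_z(t_z)=q_z(t_z)=0$. Once $u(k)$ is known, choose $w(k)$ so that the identity

$$p_x(k)=k\epsilon+q_x(k)+\sum_{z'<x}Y^{z'}_x(k) \tag{11}$$

also holds at time $k+1$. From time $T$ on, set $w=\nu=0$.

Rule (b) refers to a sequence with fewer nonzero entries in a fixed finite time interval, so the recursion terminates. Only the values $\min(\rho_k,N)$ in that interval matter, so there are finitely many runs. Since the controller is deterministic, each run is its response to a fixed, finitely supported pair $(w,\nu)$, and (5) applies.

**Energy of the disturbances.** For $k<T$ and $z\le z(k)$, define

$$d_z(k)=\frac{|q_z|^2}{s_z^2}+|q_z|_H^2+|u_z|^2+|y_z|^2+|m_z|^2,$$

with all terms evaluated at time $k$. Set

$$X=\sum_{z\text{ held}}\Bigg(\sum_{\substack{t_z\le k\le e_z\\ k<T}}s_z(k)\,d_z(k)+\mathbf 1_{\{e_z<T\}}\,S_z^2\,d_z(e_z)\Bigg). \tag{12}$$

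We show that $X$ bounds the energy spent on the halts.

Call the last line of (10) the *ramp* of phase $z$. It is zero unless the phase is held. The ramp of a held phase is *active* at $k$ if $e_z\le k<e_z+S_z$. For $k<T$, put

$$\Gamma_x(k)=\sum_{z\text{ active}}\sqrt{d_z(e_z)}\;\mathbf 1_{\{|x-z|\le S_z\}},\qquad b(k)=\sum_{z\text{ active}}S_z\,d_z(e_z).$$

For any sum of ramps, $\Gamma_x(k)$ bounds three quantities at $(x,k)$: the increment to time $k+1$, the increment to layer $x+1$, and the seminorm $|\cdot|_H$.

Suppose that $z_1<\dots<z_j$ are active at $k$. The phases are disjoint, so

$$S_{z_i}>k-e_{z_i}\ge S_{z_{i+1}}+\dots+S_{z_j}.$$

Hence $S_{z_{i'}}\le2^{1-(i'-i)}S_{z_i}$ for $i<i'$. The supports of the terms $i$ and $i'$ of $\Gamma$ therefore share at most $C\,2^{-|i-i'|/2}\sqrt{S_{z_i}S_{z_{i'}}}$ layers. Expanding the square and summing the geometric series gives the first of the bounds

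$$\sum_x\Gamma_x(k)^2\le C\,b(k),\qquad \sum_{k<T}b(k)\le X. \tag{13}$$

The second holds because each ramp is active for $S_z$ steps.

Now fix $k<T$, and let $z=z(k)$ and $s=s_z(k)$. If $k<e_z$, the time increment of $Y^z_{z+j}$ is

$$u_z\chi_{s'}(j)+q_z\big(\chi_{s'}(j)-\chi_s(j)\big),\qquad s'\in\{s,s+1\}.$$

It vanishes for $j>s$, and $|\chi_{s'}-\chi_s|\le1/s$. Its squared norms over $j\ge1$ thus sum to at most $2s\,d_z(k)$. All other contributions to $w(k)-\epsilon$ are increments of ramps.

Reception errors occur only on edges with a sleeping endpoint. Each is bounded by the difference of $p$ across the edge, plus possibly an entry of $y_z$ and, under rule (b), an entry of $m_z$. On the layers $x\ge z$, the vector $p_x-k\epsilon$ is a sum of ramps and of the profile $q_z\chi_s(x-z)$. The squared differences of this profile across the edges in question sum to at most $|q_z|^2/s+s|q_z|_H^2$. If the phase is not held, then $q_z=y_z=0$ and rule (b) is not used.

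Summing over time and using (13), we obtain

$$\|w\|^2+\|\nu\|^2\le C\,(n\,n_HT+X). \tag{14}$$

**A Hardy estimate.** We claim that in every run and for every $k<T$,

$$\sum_{z\le z(k),\ r_z=0}d_z(k)\le C\big(\ell(k)+b(k)\big). \tag{15}$$

For these $z$, rule (c) gives $m_z=\gamma_{z+1}-\gamma_z$. The terms in $u$, $y$ and $m$ therefore sum to at most $\ell(k)$. Moreover $|\nabla p|^2\le C\ell(k)$, because $p=\gamma+y$. Together with (11), (13) and $|\epsilon|_H=0$, this bounds the terms $|q_z|_H^2$.

For the remaining terms, define

$$v_x=p_x(k)-k\epsilon-\sum_{z'<z(k)}Y_x^{z'}(k),\qquad x^*=z(k)+s_{z(k)}(k)\le N.$$

This sum includes both sides of each ramp. By (11), $v_{x^*}=0$. The discrete Hardy inequality [18, Theorem 326] and (13) give

$$\sum_{0\le x<x^*}\frac{|v_x|^2}{(x^*-x)^2}\le4\sum_{0\le x<x^*}|v_x-v_{x+1}|^2\le C\big(\ell(k)+b(k)\big).$$

For $z\le z(k)$, equation (11) gives

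$$q_z=v_z+\sum_{z\le z'<z(k)}Y^{z'}_z.$$

By (9), $s_z(k)\ge x^*-z$, and $s_z(k)\ge S_{z'}$ for every $z'$ in this sum. Consequently

$$\frac{|q_z|}{s_z(k)}\le\frac{|v_z|}{x^*-z}+\Gamma_z(k).$$

Squaring and summing proves (15).

**Averaging over the schedule.** Fix $z$, $k$ and $t\le k$. Condition on values of all $\rho_l$, $l\ne t$, for which $t_z=t$. This event depends only on the entries with $l<t$.

Consider the run with $\rho_t=0$. If $k\ge T$ in that run, then the pair $(z,k)$ contributes nothing to $X$ for any value of $\rho_t$. Otherwise, let $s$ and $d$ be the values of $s_z(k)$ and $d_z(k)$ in that run. By Lemma 2, these values are the same whenever $(z,k)$ contributes to $X$.

A contribution $sd$ to (12) requires $\rho_t\ge\max(1,s-1)$, which has probability at most $2\mu/s$. A contribution $s^2d$ requires $\rho_t=s-1\ge1$, which has probability at most $2\mu/s^2$. The conditional mean contribution is thus at most

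$$4\mu d\le8\mu\,\mathbb P(\rho_t=0)\,d.$$

Summing over $z$, $k$ and $t$, and using (15) and (13), we get

$$\mathbb EX\le8\mu\,\mathbb E\sum_{k<T}\ \sum_{z\le z(k),\,r_z=0}d_z(k)\le C\mu\,(\mathbb EJ+\mathbb EX).$$

By (5) and (14), $J\le CR(n\,n_HT+X)$. Hence

$$\mathbb EX\le C_1\mu R\,(n\,n_H\,\mathbb ET+\mathbb EX),$$

where $C_1\ge1$ depends only on $\Delta$. Choose $\mu=1/(2C_1R)$. Then $\mathbb EX\le n\,n_H\,\mathbb ET$, and so

$$\mathbb EJ\le CR\,n\,n_H\,\mathbb ET. \tag{16}$$

**Lower bound on the cost.** For $k<T$, layer $N$ is asleep and no $Y^z$ reaches it, so $p_N(k)=k\epsilon$. There are $n_H$ disjoint paths of $2N+1$ edges that join vehicles of opposite sign in this layer. By the Cauchy–Schwarz inequality,

$$|\nabla p(k)|^2\ge \frac{n_H(2k)^2}{2N+1}.$$

Since $T\ge N\ge4$, this gives $J\ge c\,n_HT^3/N$. Jensen's inequality and (16) now yield $(\mathbb ET)^2\le CRN^2$. By Lemma 3,

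$$N^{1/(8C_1R)}\le CR.$$

Thus $R\log(CR)\ge c\log n$, which implies the stated bound.

**Small disturbances.** Replace the signs $\pm1$ by $\pm a$. Each value of $w$ or $\nu$ above is a linear combination of $a$ and of values of $y$ and $u$ already produced in one of finitely many runs. The coefficients do not depend on $a$.

Apply (5) to the disturbances truncated at the current step. By induction over the bounded horizon, all signals are $O(a)$. For small $a$, both (5) and Lemma 1 are therefore used only below the threshold. The factor $a^2$ cancels from the final inequality. $\blacksquare$

### Lemmas

**Lemma 1.** *Assume (5). If $m_{ij}(l)=0$ for all neighbors $j$ and all $l<k$, then $y_i(k)=0$. If this also holds for $l=k$, then $u_i(k)=0$.*

*Proof.* Consider a second run with $\nu=0$, in which every vehicle receives the disturbance $p_i(l+1)-p_i(l)$ at each time $l<k$. By (5), its cost is zero. In that run $u=y=0$, all measurements vanish, and every vehicle has the given position history. Vehicle $i$ has the same data in both runs, so it takes the same actions. $\blacksquare$

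**Lemma 2.** *Let phase $z$ be held for $\rho$, and let $t_z\le k\le e_z$ with $k<T$. Then $k<T$ also for $\rho^z$, and the two runs have the same $s_z(k)$ and $d_z(k)$.*

*Proof.* The assertions on $T$ and $s_z$ follow because the sequences $h$ agree up to $e_z$.

The values of $p$, $\gamma$, $m$ and $u$ at time $l$ depend only on $\rho_0,\dots,\rho_{l-1}$. This follows from the construction, by induction on $l$ and on the number of nonzero entries among these. The two runs therefore agree in these signals through time $t_z$.

From then until $k$, layers $0,\dots,z$ receive the same $w$ in both runs, because (11) involves only phases before $z$ for these layers. The links among them carry no errors. Their only other measurements are $m_z$, which agree by rule (b). By induction on time, these layers have the same data and take the same actions. $\blacksquare$

**Lemma 3.** *The time $T$ is bounded, and $\mathbb ET\ge\frac12N^{1+\mu/8}$.*

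*Proof.* We have $h(1)=1$, and $h-1$ then evolves as a fresh copy of $h$ until the target of layer $0$ is reached. If $\rho_0=r$ with $1\le r<j$, then $h$ must reach $r$, return to $1$, and start afresh before it can reach $j$. The largest passage time $M_j$ to level $j$ therefore satisfies $M_j\le2+2M_{j-1}$, so it is finite.

Let $A(j)$ be one plus the mean passage time to level $j-1$. The same decomposition gives $A(1)=1$ and

$$A(j+1)-A(j)=1+\sum_{r=1}^{j-1}\frac{\mu A(r)}{r(r+1)}.$$

Put $\beta=\mu/8$, and suppose that $A(r)\ge r^{1+\beta}/4$ for $r\le j$. For each $i\le j$,

$$A(i+1)-A(i)\ge1+\sum_{r<i}\beta r^{\beta-1}\ge i^\beta.$$

Hence $A(j+1)\ge1+j^{1+\beta}/2\ge(j+1)^{1+\beta}/4$, which closes the induction. Finally, $\mathbb ET=A(N+1)-1$. $\blacksquare$

## Appendix B: Proof of Theorem 2

We use exponential weights, as in the Combes–Thomas method [19], and alternate a small change of the spatial weight with interpolation.

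**Weighted norms.** Let $K=\lfloor n/8\rfloor$, and label $6K+3$ consecutive columns by the integers $|x|\le3K+1$. Consider times $k<K$ and inputs $v=(w,\nu)$ supported in $|x|\le2K+k$. A quantity indexed by $(i,j)$ is located at the receiver $i$. By induction, $\gamma(k)$ vanishes outside $|x|\le2K+k-1$.

Take as output $o=(w,y,u,(\gamma_j-\gamma_i)_{ij})$. By (5), $\|o\|\le G\|v\|$ with $G=\sqrt{3R}$.

Let $\|\cdot\|_{\sigma,\alpha}$ be the norm over $k<K$ after multiplication by $e^{\alpha x-\sigma k}$. Let $M(\sigma,\alpha)$ be the induced norm of the finite matrix $v\mapsto o$. For $\sigma\ge0$,

$$M(\sigma,0)\le G,\qquad M(\sigma/2,\alpha/2)\le\sqrt{G\,M(\sigma,\alpha)}. \tag{17}$$

The first bound follows from causality, since $e^{-2\sigma k}$ is a nonnegative combination of indicators of initial intervals. The second is Hadamard's three-lines theorem, applied to the matrix conjugated by complex powers of the weight. Imaginary powers of the weight are unitary.

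For $0<\sigma\le1$ and $|\alpha|\le2$, we also have

$$\max(\sigma,|\alpha|)\,\|\gamma\|_{\sigma,\alpha}\le C\|o\|_{\sigma,\alpha}. \tag{18}$$

To see this, write $\gamma$ first as $\sum_{l<k}(u+w)(l)-y(k)$. Then write it as the sum of its differences along a row, in the direction of increasing weight. Young's convolution inequality gives the factors $C/\sigma$ and $C/|\alpha|$, respectively.

**Changing the spatial weight.** Multiply all data and actions of column $x$ by $e^{\delta x}$, where $0\le\delta\le1$. By linearity and locality, this gives another run of the same controller. It has $\tilde\gamma=e^{\delta x}\gamma$ and inputs

$$\tilde w=e^{\delta x}w,\qquad \tilde\nu_{ij}=e^{\delta x_i}\nu_{ij}+\big(e^{\delta(x_i-x_j)}-1\big)\tilde\gamma_j,$$

which have the allowed support. Its output differs from $e^{\delta x}o$ only by terms of the same form as the last one.

If $M(\sigma,\alpha)\le2G$, it follows that

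$$\|o\|_{\sigma,\alpha+\delta}\le2G\|v\|_{\sigma,\alpha+\delta}+CG\delta\,\|\gamma\|_{\sigma,\alpha+\delta}.$$

Let $\eta=c/G\le1$ with $c$ small enough. By (18), for $0<\sigma\le1$ and $0\le\alpha\le1$,

$$M(\sigma,\alpha)\le2G\ \text{ and }\ 0\le\delta\le\eta\max(\sigma,\alpha)\quad\Longrightarrow\quad M(\sigma,\alpha+\delta)\le4G. \tag{19}$$

In particular, $M(1,\eta)\le4G$. Alternating (17) and (19) gives, for every $j\ge0$,

$$M(\sigma,\pm\alpha)\le4G\qquad\text{for }\sigma=2^{-j},\quad\alpha=\eta(1+\eta)^j\,2^{-j}. \tag{20}$$

The minus sign follows by reversing the labels.

**Test disturbances.** Choose $j$ with $K/2<2^j\le K$. We claim that $\alpha/\sigma\le CG$. We may assume $\alpha\ge\sigma$, so that $1/\alpha\le K$.

For $k<K$, let $w^-$ and $w^+$ be the indicators of $-2K\le x\le0$ and $0<x\le2K$. Let $\gamma^-$ and $\gamma^+$ be the responses with $\nu=0$. By (18) and (20),

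$$\|\gamma^-\|^2_{\sigma,\alpha}+\|\gamma^+\|^2_{\sigma,-\alpha}\le\frac{CG^2n_H}{\sigma\alpha^3}.$$

On the box $|x|\le1/\alpha$, $k<K$, both weights are bounded below by a constant. Information travels one edge per step, so on this box the response to $w^-+w^+$ equals the response to the common disturbance $\mathbf 1$. By (5), that response is $\gamma^-+\gamma^+=k$. Summing squares over the box gives

$$\frac{c\,n_H}{\alpha\sigma^3}\le\frac{CG^2n_H}{\sigma\alpha^3},$$

which proves the claim.

Thus $(1+c/G)^j\le CG^2$ with $j\ge c\log n$. Hence $G\log(CG)\ge c\log n$, and the theorem follows. $\blacksquare$

## Appendix C: Analysis of the Control Laws

### A. From gains to competitive ratios

**Lemma 4.** *Suppose that $\gamma=p$, that $u$ depends only on the measurements (2), and that*

$$\|u\|^2+\|\nabla p\|^2\le G^2(\|w\|^2+\|\nu\|^2)$$

*for all square-summable $(w,\nu)$. Then the competitive ratio is at most $C(1+G^2)$.*

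*Proof.* Let $(u^\circ,\gamma^\circ)$ have finite cost $J^\circ$ for the disturbance $w$, with positions $p^\circ$. Then $\|u^\circ\|^2+\|\nabla p^\circ\|^2\le CJ^\circ$.

The difference $p-p^\circ$ is a closed-loop trajectory with the same measurements and the same $u$. Its disturbance is $-u^\circ$, and its reception errors are $\nu_{ij}+p_j^\circ-p_i^\circ$. Hence $J\le C(1+G^2)(J^\circ+\|\nu\|^2)$. Take the infimum over $(u^\circ,\gamma^\circ)$. $\blacksquare$

### B. Proof of Theorem 3

Let $\zeta$ be the unit delay and $P(\zeta)=\zeta\sum_ja_j\zeta^j$. Consider a spatial Fourier mode with $p_{i-1}=\xi p_i$ and $\xi^n=1$. Equation (6) reads $q=P(q+m)$, and solving gives

$$u=\frac P\zeta\cdot\frac{(1-\zeta)\nu-(1-\xi)\zeta w}{1-\xi P},\qquad (1-\xi)p=\frac{1-\xi}{1-\xi P}\Big(P\nu+\zeta\,\frac{1-P}{1-\zeta}\,w\Big).$$

Since $\sum_jja_j=1/4$, we have $a_0\ge3/4$ and $|P-\zeta|\le|1-\zeta|/4$ on the closed unit disc. Therefore

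$$\tfrac34|1-\zeta|\le|1-P|\le\tfrac54|1-\zeta|.$$

The four transfer functions are rational. They have no poles in the open disc, where $|P|<1$. By Lemma 4, it suffices to prove that

$$|1-\xi P|\ge\frac{c}{\log n}\big(|1-\xi|+|1-P|\big)\qquad\text{for }\zeta=e^{i\omega},\ |\omega|\le\pi. \tag{21}$$

If one of $|1-\xi|$ and $|1-P|$ is at least twice the other, then (21) follows from $|1-\xi P|=|(1-P)-(1-\bar\xi)|$.

Otherwise $\xi\ne1$, so $|1-\xi|\ge4/n$. It follows that $|\omega|\ge1/n$ and $|1-\xi|+|1-P|\le4|\omega|$. In this case

$$1-|P|^2=\sum_{j,l}a_ja_l\big(1-\cos((j-l)\omega)\big)\ge2a_0\sum_{1\le j\le\min(n,\,\pi/|\omega|)}a_j\,\frac{2j^2\omega^2}{\pi^2}\ge\frac{c\,|\omega|}{\log n}.$$

Since $|1-\xi P|\ge(1-|P|^2)/2$, this proves (21). $\blacksquare$

### C. Proof of Theorem 4

By (1) and (2), $\iota=\zeta\nabla w+(1-\zeta)\nu$, where $\nu$ is restricted to the oriented edges. Take an orthonormal eigenbasis of $L$. Vectors in the kernel contribute neither to $u$ nor to $\nabla p$.

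For an eigenvector $f$ with eigenvalue $\lambda>0$, project the vertex signals on $f$ and project $\nu$ on $\nabla f/\sqrt\lambda$. The latter vectors are orthonormal. Put

$$\Phi=\sum_{t\ge0}\Phi_t(\lambda)\zeta^t,\qquad F=\sum_{t\ge1}\big(\Phi_{t+1}(\lambda)-\Phi_t(\lambda)\big)\zeta^t.$$

Then $1+\zeta F=(1-\zeta)\Phi$, and the projected closed loop is

$$u=\zeta Fw+\frac{(1-\zeta)F}{\sqrt\lambda}\,\nu,\qquad \sqrt\lambda\,p=\zeta\sqrt\lambda\,\Phi\,w+\zeta F\nu.$$

Let $g(x)=(\sin x/x)^2$. For $t\ge1$ we have $\Phi_t=g(t\theta/2)/g(\theta/2)$, with $g(\theta/2)\ge4/\pi^2$. The functions $g$, $g'$ and $g''$ are bounded in absolute value by $C/(1+x^2)$. Hence

$$\sum_{t\ge0}|\Phi_t|\le\frac C\theta,\qquad\sum_{t\ge1}|\Phi_{t+1}-\Phi_t|\le C,\qquad\sum_{t\ge2}|\Phi_{t+1}-2\Phi_t+\Phi_{t-1}|\le C\theta.$$

Also $|\Phi_2-\Phi_1|=\sin^2(\theta/2)\le\theta$. On the closed unit disc we therefore have $|\Phi|\le C/\theta$, $|F|\le C$ and $|(1-\zeta)F|\le C\theta$.

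Since $c\theta\le\sqrt\lambda\le C\theta$, all four transfer functions are bounded by $C$. Lemma 4 completes the proof. $\blacksquare$
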